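# Global Nonconvex Optimization for Sparse Phase Retrieval with Arbitrary Links and Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guarantee of Yang et al. (2017) for misspecified sparse phase retrieval is local, and it needs an isotropic design, a light-tailed response and a moment condition on the link. We give a global guarantee without these three assumptions. We construct an $\ell_1$-penalized objective, tuned from the sample size and dimension alone, all of whose stationary points are statistically accurate. The result covers every Gaussian design and every link for which the response depends on the covariates. For well-conditioned designs, the only stationary points are two global minimizers, and a sequence of Lasso regressions converges to one of them linearly. In the setting of Yang et al., order $s^2\log(np)$ samples suffice.

## 1 Introduction

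We study the recovery of an $s$-sparse vector $\beta^*\in\mathbb R^p$ from $n$ independent copies $(x_i,y_i)$ of

$$X\sim N(0,\Sigma),\qquad Y=h(X^\top\beta^*,\xi). \tag{1.1}$$

The noise $\xi$ is independent of $X$, and both $h$ and $\Sigma$ are unknown. We normalize $\Sigma_{jj}=1$ and $Z=X^\top\beta^*\sim N(0,1)$. Noisy phase retrieval is the case $h(z,\xi)=z^2+\xi$.

Yang et al. (2017, Theorem 3.1) prove that a variant of thresholded Wirtinger flow (Cai et al., 2016) converges linearly until its error is $O(\sqrt{s\log(np)/n})$, provided $n\gtrsim s^2\log(np)+s\log^5n$. They assume that $\Sigma=I$, that $\|Y\|_{\psi_1}\le\Psi$, and that

$$\rho=\mathrm{Cov}(Y,Z^2)\ne0. \tag{1.2}$$

Their analysis is confined to a ball of relative radius $1/100$ around the target, which a spectral method must reach first. Each of the three assumptions restricts the misspecification that can be tolerated. We remove them and describe the whole optimization landscape.

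**Major Contributions.** Let $k$ be the generative exponent of the link, recalled in §2.1. It is finite unless $Y$ is independent of $X$, and it is at most two under (1.2). Constants in this summary may depend on the link.

- For every $\Sigma$, even a singular one, all stationary points of our objective are accurate once $n\gtrsim\|\beta^*\|_1^{2k}\log(np)$. The objective does not use $h$, $k$, $s$ or $\Sigma$, and $Y$ need not have any moments.
- For well-conditioned $\Sigma$ and $n\gtrsim s^k\log(np)$, there are exactly two stationary points. They are the global minimizers, and their error is $O(\sqrt{s\log(np)/n})$.
- In the same regime, iterated Lasso regression converges linearly to the exact direction of a global minimizer, from every point where the objective is negative. From the best coordinate vector, two regressions already attain the statistical rate.

**Related Work.** Under (1.2), Neykov et al. (2016) and Tan (2017) analyze semidefinite relaxations for isotropic designs. The former refine their estimate by a Lasso on constructed responses, an idea we also use. Plan and Vershynin (2016) allow unknown covariance but need $\mathrm{Cov}(Y,Z)\neq0$. Sparse generalized eigenvalue methods handle second-order structure under correlated designs, given a convex initialization (Tan et al., 2018).

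The generative exponent is due to Damian et al. (2024), and Damian et al. (2025) use a kernel on the responses to avoid knowing the link. For isotropic designs and $s=o(\sqrt p)$, Chen et al. (2025) attain sample size $s^k$ up to logarithms and prove a matching statistical query lower bound. Starting from one coordinate, and sample sizes that depend on the signal profile, appear in Wu and Rebeschini (2021), Xu, Zhang and Wang (2025), and Xu, Wang and Eldar (2025).

Global landscape results cover correctly specified dense phase retrieval (Sun et al., 2018), and sparse problems with restricted strong convexity or a known monotone link (Loh and Wainwright, 2015; Mei et al., 2018). For sparse phase retrieval, McRae et al. (2023) propose a factored heuristic with coordinatewise optimality checks. We know of no earlier global landscape theorem for the sparse model with an unknown, nonmonotone link.

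Our dependence measure combines distance covariance (Székely et al., 2007) with the kernel criterion of Gretton et al. (2005). Sheng and Yin (2013) estimate an index by maximizing distance covariance, and Li et al. (2012) use it for screening. The correction term in our iteration is the one used in FastICA (Hyvärinen, 1999).

**Notation.** Let $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$, $\langle u,v\rangle_n=u^\top\widehat\Sigma v$ and $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, with seminorms $\|\cdot\|_n$ and $\|\cdot\|_\Sigma$. Note that $\|u\|_\Sigma\le\|u\|_1$. Put $\mathrm{dist}(u,v)=\min_\pm\|u\pm v\|_\Sigma$. We write $D\varphi(b)u$ for the derivative of $\varphi$ at $b$ in direction $u$. Complex Hilbert spaces carry their real inner product. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Nonconvex Optimization for Arbitrary Links

### 2.1 Motivation

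Condition (1.2) tests one kind of dependence between $Y$ and a projection of $X$. Characteristic functions test all kinds at once.

Let $\mathbb H$ be the $L^2$ space of the standard Cauchy law, and let $\Phi(y)\in\mathbb H$ be the function $\tau\mapsto e^{\mathrm i\tau y}$. Then $\langle\Phi(y),\Phi(y')\rangle=e^{-|y-y'|}$. Define

$$\varphi(b)=\mathbb E\big[(\Phi(Y)-\mathbb E\Phi(Y))e^{\mathrm iX^\top b}\big],\qquad m(v)=\big(\omega\mapsto\varphi(\omega v)\big).$$

We measure $\mathbb H$-valued functions of $\omega\in\mathbb R$ by

$$\|f\|^2=\int\|f(\omega)\|^2W(\omega)\,d\omega,\qquad W(\omega)=\omega^{-2}e^{-\omega^2},$$

and we write $\omega f$ for the function $\omega\mapsto\omega f(\omega)$.

**Proposition 2.1.** *There is an even function $G$ with $G(0)=0$ such that $\|m(v)\|=G(\alpha)$ whenever $\|v\|_\Sigma=1$ and $\alpha=\langle v,\beta^*\rangle_\Sigma$. The ratio $G(\alpha)/\sqrt\alpha$ is nondecreasing on $(0,1]$, and for $1/2\le\alpha'\le\alpha$,*

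$$G(\alpha')^2\ge G(\alpha)^2/2-16(1-\alpha')\|\omega m(v)\|^2. \tag{2.1}$$

*Moreover, the corrected derivative $S(b)u=D\varphi(b)u+\langle b,u\rangle_\Sigma\,\varphi(b)$ satisfies*

$$S(b)u=\langle\beta^*,u\rangle_\Sigma\,S(b)\beta^*\qquad\text{for all }b,u. \tag{2.2}$$

Let $H_l$ be the orthonormal Hermite polynomials. The generative exponent is the least $l\ge1$ for which $\mathbb E[H_l(Z)\mid Y]$ is not identically zero. Set

$$\zeta_l=\mathbb E[\Phi(Y)H_l(Z)],\qquad g_k=\inf_{0<\alpha\le1}G(\alpha)/\alpha^k .$$

**Proposition 2.2.** *If $Y$ is not independent of $X$, the generative exponent is finite. If $\mathbb E[H_k(Z)\mid Y]\not\equiv0$, then $\zeta_k\neq0$ and*

$$g_k\ge c(k)\,\|\zeta_k\|\big/\log^{2k+1}(e/\|\zeta_k\|)>0.$$

*Under (1.2) and $\|Y\|_{\psi_1}\le\Psi$, we have $\|\zeta_2\|\ge c|\rho|\,[1+\Psi\log(C\Psi/|\rho|)]^{-3/2}$.*

Both propositions are proved in §B.

### 2.2 The Objective and the Iteration

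Replace expectations by sample means to obtain $\varphi_n$ and $m_n$. Define $S_n$ from $\varphi_n$ and $\langle\cdot,\cdot\rangle_n$, and let $G_n(v)=\|m_n(v)\|$. Explicitly, $G_n(v)=\mathcal G(t)$ with $t_i=x_i^\top v$ and

$$\mathcal G(t)^2=-\frac{\pi}{n^2}\sum_{i,j}Q_{ij}\,\mathbb E_{\gamma\sim N(0,2)}|t_i-t_j+\gamma|,$$

where $Q$ is the doubly centered version of the matrix $(e^{-|y_i-y_j|})$. By Cauchy–Schwarz,

$$\|\varphi_n\|\le1,\qquad\|D\varphi_n(b)u\|\le\|u\|_n,\qquad\|m_n(v)-m_n(v')\|\le2\|v-v'\|_n. \tag{2.3}$$

The population versions hold with $\|\cdot\|_\Sigma$. Since $m_n(0)=0$, we have $G_n(v)\le2\|v\|_n$, and likewise $G\le2$.

We minimize

$$F(b)=\tfrac12\|b\|_n^2-\|b\|_n\,G_n\big(b/\|b\|_n\big)+\lambda\|b\|_1, \tag{2.4}$$

where the middle term is zero if $\|b\|_n=0$. This is the Lasso objective with covariance replaced by a measure of dependence. It is even, continuous and coercive. A point is *stationary* if all its lower one-sided directional derivatives are nonnegative. Every local minimizer is stationary.

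Call $v$ *admissible* if $\|v\|_n=1$ and $G_n(v)>\lambda\|v\|_1$. These are exactly the directions along which $F$ takes a negative value. For admissible $v$, let

$$\theta=\|\omega m_n(v)\|^2/G_n(v),\qquad\tilde y_i=n\,\partial_i\mathcal G(t)+\theta t_i .$$

One iteration maps $v$ to

$$v^+=b/\|b\|_n,\qquad b\in\operatorname*{argmin}_{b'}\ \frac1{2n}\sum_i(\tilde y_i-x_i^\top b')^2+\lambda\|b'\|_1. \tag{2.5}$$

Any minimizer may be chosen, and all iterations use the same data. Forming $\tilde y$ takes $O(n^2+np)$ operations.

Write $q(v)=n^{-1}\sum_i\tilde y_ix_i=\nabla G_n(v)+\theta\widehat\Sigma v$. Then

$$q(v)^\top u=\frac{\langle m_n(v),\,\omega S_n(\omega v)u\rangle}{G_n(v)},\qquad q(v)^\top v=\frac{G_n(v)}2+2\theta. \tag{2.6}$$

The first identity follows from the definitions. For the second, note that

$$G_n(v)\,\nabla G_n(v)^\top v=\tfrac12\int\omega W\,\partial_\omega\|\varphi_n(\omega v)\|^2\,d\omega,$$

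and integrate by parts using $-(\omega W)'=(1+2\omega^2)W$. No boundary term arises at zero because $\|\varphi_n(\omega v)\|\le|\omega|$.

### 2.3 Starting Points

Any admissible $v^{(0)}$ may be used, even one that depends on the data. The *coordinate start* maximizes $G_n(v)-\lambda\|v\|_1$ over the $p$ vectors $e_j/\|e_j\|_n$. Its correlation with the signal can be as small as $s^{-1/2}$ when $\Sigma=I$.

## 3 Statistical and Computational Guarantees

**Assumption 3.1.** *Model (1.1) holds, and $g=g_k>0$ for some integer $k\ge1$.*

By Proposition 2.2, this only says that $Y$ depends on $X$, and $k$ can be taken to be the generative exponent.

Let $R=\|\beta^*\|_1$ and let $\mu\ge0$ be the least eigenvalue of $\Sigma$, so that $1\le R\le\sqrt{s/\mu}$. Our error bound is

$$\delta_n=\min\Big\{\sqrt{\lambda R/g},\ \ \lambda\sqrt{s/\mu}\,/g\Big\}.$$

To account for the profile of the signal, define

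$$\alpha^*(T)=\max\{\langle u,\beta^*\rangle_\Sigma:\|u\|_\Sigma\le1,\ \|u\|_1\le T\},\qquad N=\sup_{1\le T\le R}\frac{T}{\alpha^*(T)^k}.$$

The function $\alpha^*$ is concave and continuous, with $T/R\le\alpha^*(T)\le\min(T,1)$ on $[0,R]$. Hence $R\le N\le R^k$.

We call the problem *well conditioned* if the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and $\lambda\sqrt s$ is below a sufficiently small constant depending on $(k,g,\kappa)$.

**Theorem 3.1 (Landscape).** *There are absolute constants $K_0,c_*,C>0$ such that, under Assumption 3.1 and for $\lambda\ge K_0\sqrt{\log(np)/n}$, the following hold with probability at least $1-C/n$.*

1. *If $\lambda R\le c_*^kg$, every global minimizer $b$ of $F$ satisfies*
$$\|b\|_n>0\quad\text{and}\quad\mathrm{dist}(b/\|b\|_n,\beta^*)\le C^k\delta_n. \tag{3.1}$$
2. *If $\lambda N\le c_*^kg$, every stationary point satisfies (3.1), and the coordinate start is admissible.*
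3. *If $\lambda N\le c_*^kg$ and the problem is well conditioned, $F$ has exactly two stationary points $\pm\widehat b$, and both are global minimizers. From any point with $F<0$, soft-thresholded gradient descent with a sufficiently small step converges to one of them.*

**Theorem 3.2 (Linear convergence).** *In the setting of Theorem 3.1, suppose $\lambda R^k\le c_*^kg$. With probability at least $1-C/n$, the iterates of (2.5) are well defined for every admissible $v^{(0)}$ and satisfy the following.*

1. *For all $t\ge2$,*
$$\mathrm{dist}(v^{(t)},\beta^*)\le C^k\big(\delta_n+2^{-t}\lambda\|v^{(0)}\|_1/g\big).$$
*For the coordinate start, the right side is at most $2C^k\delta_n$.*
2. *If the problem is well conditioned, $\mathrm{dist}(v^{(t)},\widehat b/\|\widehat b\|_n)\le C2^{-t}\|v^{(0)}\|_1$ for all $t\ge0$.*
3. *If $\Sigma=I$ and the coordinate start is used, $\mathrm{supp}(v^{(t)})\subseteq\mathrm{supp}(\beta^*)$ for all $t\le n$.*

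Take $\lambda=K_0\sqrt{\log(np)/n}$. Under the assumptions of Yang et al. (2017), we may take $k=2$ and $g\ge c(\rho,\Psi)$. Theorem 3.2 then gives their error rate and support inclusion for $n\gtrsim s^2\log(np)$, together with convergence to an exact global minimizer. It also covers $Y=Z^2+\xi$ with Cauchy noise, links with $\rho=0$, and correlated designs. The order $\sqrt{s\log p/n}$ is already unimprovable for correctly specified phase retrieval in high dimensions (Cai et al., 2016).

When $\mu$ is bounded below, global minimizers are accurate for $n\gtrsim s\log(np)$, and spurious stationary points are absent for $n\gtrsim s^k\log(np)$. The exponent $k$ agrees with the statistical query bound of Chen et al. (2025).

The condition on $N$ can be much weaker. Suppose $\Sigma=I$, and let $E_j$ be the sum of the $j$ largest values of $\beta_i^{*2}$. Keeping the $\lfloor T^2\rfloor$ largest coordinates gives $N^2\le2\max_{j\le s}j/E_j^k$. For $k=2$, this is the complexity that Xu, Wang and Eldar (2025) obtain for a specific sparse PCA algorithm.

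*Proof sketch.* By (2.2) and uniform concentration, $q(v)$ is close to $a\Sigma\beta^*$ for a scalar $a$. At an admissible point, (2.6) forces $|a|\gtrsim\lambda^{1-1/k}g^{1/k}$, however weakly $v$ correlates with the signal. When this exceeds $\lambda R$, (2.5) behaves like a Lasso in a linear model with coefficient $a\beta^*$, and the penalty cannot balance the gradient far from $\pm\beta^*$. Near $\beta^*$, changing $v$ mainly changes $a$, whose effect is removed by normalization. The iteration is therefore a contraction. Full proofs are in §A.

## 4 Concluding Remarks

Under a Gaussian design, one nonconvex objective handles every informative link and every covariance. Gaussianity is still needed, through (2.2). Our iteration count concerns exact Lasso steps under $\lambda R^k\le c_*^kg$. For plain thresholded gradient descent we prove convergence to a global minimizer but no rate. Obtaining a rate under the weaker condition $\lambda N\le c_*^kg$ is a natural next question.

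## A Proofs of Main Results

Let $\varepsilon=C_0\sqrt{\log(np)/n}$ and $K=\lambda/\varepsilon$, where $C_0$ comes from the next lemma. We choose $K_0$ large first and $c_*$ small afterwards. The constants $C$ depend on neither. All parts of both theorems assume $\lambda R\le c_*^kg$, so in particular $\varepsilon\le1$.

**Lemma A.1.** *With probability at least $1-C/n$, for all $u,b\in\mathbb R^p$,*

$$|\langle u,b\rangle_n-\langle u,b\rangle_\Sigma|\le\varepsilon(\|u\|_1\|b\|_\Sigma+\|u\|_\Sigma\|b\|_1)+\varepsilon^2\|u\|_1\|b\|_1, \tag{A.1}$$

$$\|(D\varphi_n-D\varphi)(b)u\|\le\varepsilon(\|u\|_1+\|u\|_\Sigma\|b\|_1). \tag{A.2}$$

*On the same event, if $\|u\|_\Sigma,\|u'\|_\Sigma\le1$ and $\|u\|_1,\|u'\|_1\le1/\varepsilon$, then*

$$\|(D^2\varphi_n-D^2\varphi)(b)[u,u']\|\le C\sqrt{\varepsilon(1+\|u\|_1+\|u'\|_1+\|b\|_1)}. \tag{A.3}$$

The proof is in §C. We work on this event from now on. Taking $b=u$ in (A.1), and integrating (A.2) along a ray, gives

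$$\big|\|u\|_n-\|u\|_\Sigma\big|\le3\varepsilon\|u\|_1,\qquad\|\varphi_n(b)-\varphi(b)\|\le\varepsilon\|b\|_1(1+\|b\|_\Sigma). \tag{A.4}$$

### A.1 The Corrected Gradient

Given $v$, write $\bar v=v/\|v\|_\Sigma$, $\alpha=\langle v,\beta^*\rangle_\Sigma$ and $\bar\alpha=\langle\bar v,\beta^*\rangle_\Sigma$.

**Lemma A.2.** *If $\|v\|_n=1$ and $\lambda\|v\|_1\le2$, then*

$$\big|\|v\|_\Sigma-1\big|+\big\|(1+|\omega|)(m_n(v)-m(\bar v))\big\|\le C\varepsilon\|v\|_1. \tag{A.5}$$

*If $v$ is admissible, the number $a=a(v)=\langle m_n(v),\omega S(\omega v)\beta^*\rangle/G_n(v)$ satisfies $|a|\le C$, $a\alpha\ge G_n(v)/3$, and*

$$|(q(v)-a\Sigma\beta^*)^\top u|\le C\varepsilon(\|u\|_1+\|u\|_\Sigma\|v\|_1)\quad\text{for all }u. \tag{A.6}$$

*Proof.* By (A.4), $\|v-\bar v\|_\Sigma=|\|v\|_\Sigma-1|\le3\varepsilon\|v\|_1\le6/K$. Together with (2.3) and (A.4), this gives

$$\|\varphi_n(\omega v)-\varphi(\omega\bar v)\|\le C\varepsilon\|v\|_1|\omega|(1+|\omega|).$$

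Integrating against $W$ proves (A.5).

An admissible $v$ has $\lambda\|v\|_1<G_n(v)\le2$. Applying (A.1), (A.2) and (A.4) to the two terms of $S_n-S$ yields

$$\|(S_n-S)(\omega v)u\|\le C(1+|\omega|)^3\varepsilon(\|u\|_1+\|u\|_\Sigma\|v\|_1). \tag{A.7}$$

By (2.2) and (2.6),

$$(q(v)-a\Sigma\beta^*)^\top u=\big\langle m_n(v)/G_n(v),\ \omega(S_n-S)(\omega v)u\big\rangle, \tag{A.8}$$

which proves (A.6). Next, $\|S(\omega v)\beta^*\|\le1+2|\omega|$ gives $|a|\le C$. Finally, (A.6) with $u=v$ and (2.6) give

$$a\alpha\ge G_n(v)/2-C\varepsilon\|v\|_1\ge(1/2-C/K)\,G_n(v).\qquad\square$$

The model is unchanged if we replace $\beta^*$ by $-\beta^*$ and reflect the link. We always choose the sign for which $\alpha>0$, and hence $a>0$. Then every admissible $v$ satisfies

$$\|v\|_\Sigma,\ \frac{G(\bar\alpha)}{G_n(v)}\in[0.9,1.1],\qquad4a\bar\alpha\ge G_n(v)\ge\tfrac12\max\{\lambda,\ g\bar\alpha^k\}. \tag{A.9}$$

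### A.2 One Iteration

**Lemma A.3.** *There is an absolute constant $c_0>0$ with the following property. If $v$ is admissible and $\lambda R\le c_0a$, then $v^+$ is well defined and admissible, and*

$$\|v^+-\beta^*\|_\Sigma\le1/10,\qquad\|v^+\|_1\le CR+\|v\|_1/8, \tag{A.10}$$

$$\|v^+-\beta^*\|_\Sigma\le\frac Ca\Big[\varepsilon(\|v\|_1+R)+\min\big\{\sqrt{\lambda aR},\ \lambda\sqrt{s/\mu}\big\}\Big]. \tag{A.11}$$

*Proof.* **Step 1.** We bound the error of the Lasso. Let $\nu=C\varepsilon(\|v\|_1+aR)$ with $C$ large. Admissibility and (A.9) give $\nu\le Ca/K$. By (A.1), (A.4) and (A.6),

$$|(q(v)-a\widehat\Sigma\beta^*)^\top u|\le\tfrac\lambda2\|u\|_1+\nu\|u\|_n\quad\text{for all }u. \tag{A.12}$$

Let $b$ solve (2.5), $d=b-a\beta^*$ and $J=\mathrm{supp}(\beta^*)$. Comparing the Lasso objective at $b$ and at $a\beta^*$ gives

$$\tfrac12\|d\|_n^2\le\tfrac\lambda2\|d\|_1+\nu\|d\|_n+\lambda(aR-\|b\|_1).$$

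Since $\|d\|_1+aR-\|b\|_1\le2\min\{aR,\|d_J\|_1\}$, it follows that

$$\tfrac14\|d\|_n^2+\tfrac\lambda2\|d\|_1\le\nu^2+2\lambda\min\{aR,\|d_J\|_1\}. \tag{A.13}$$

Put $\Delta=\|d\|_n+3\varepsilon\|d\|_1\ge\|d\|_\Sigma$. By (A.13), $\Delta\le Ca(K^{-1}+\sqrt{c_0})\le1$. Hence $\Delta^2$ is at most eight times the left side of (A.13). Using $\|d_J\|_1\le\sqrt{s/\mu}\,\Delta$ when $\mu>0$, we obtain

$$\Delta\le C\nu+C\min\big\{\sqrt{\lambda aR},\ \lambda\sqrt{s/\mu}\big\}. \tag{A.14}$$

Also $|\|b\|_n-a|\le\Delta+3a\varepsilon R\le a/2$, so $\|v^+-\beta^*\|_\Sigma\le C(\Delta+\nu)/a$. This proves (A.11) and the first part of (A.10). For the second part, (A.13) gives

$$\|v^+\|_1\le10R+\frac{4\nu^2}{\lambda a}\le10R+\frac{C(\|v\|_1+R)}{K^2}.$$

**Step 2.** We prove admissibility. Let $\bar\alpha^+\ge1/2$ be the value of $\bar\alpha$ at $v^+$, and abbreviate $G_n=G_n(v)$. We claim that $G(\bar\alpha^+)\ge G(\bar\alpha)/2$.

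Monotonicity gives the claim if $\bar\alpha^+\ge\bar\alpha$. Otherwise $\bar\alpha\ge1/2$, so $G_n\ge2^{-k-1}g$. By (A.11),

$$1-\bar\alpha^+\le\|v^+-\beta^*\|_\Sigma^2\le C\Big(\frac{G_n}{Ka}\Big)^2+\frac{C\lambda R}a.$$

By (2.6) and (A.6), $\|\omega m_n(v)\|^2=G_n\theta\le CG_na$. By (A.5), the same bound holds for $\|\omega m(\bar v)\|^2$. The subtracted term in (2.1) is therefore at most

$$CG_n^2\big(K^{-2}+\lambda R/G_n\big)\le G(\bar\alpha)^2/4,$$

which proves the claim.

Now (A.9), (A.10) and $G(\bar\alpha^+)\ge2^{-k}g$ give

$$\lambda\|v^+\|_1\le C\lambda R+G_n/8\le G(\bar\alpha^+)/2.$$

By (A.5), $G_n(v^+)\ge G(\bar\alpha^+)-C\varepsilon\|v^+\|_1>\lambda\|v^+\|_1$. $\square$

### A.3 Proof of Theorem 3.1

Let $b\ne0$ be stationary. If $\|b\|_n=0$, shrinking $b$ decreases $F$ at a linear rate, which is impossible. So let $v=b/\|b\|_n$. Stationarity along the ray gives $\|b\|_n=G_n(v)-\lambda\|v\|_1$. Thus $v$ is admissible, and the unpenalized part of $F$ is smooth near $b$.

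The gradient of that part is $-q(v)$ plus a multiple of $\widehat\Sigma v$. Hence, for some $z\in\partial\|v\|_1$,

$$q(v)-\lambda z=r\widehat\Sigma v,\qquad r=q(v)^\top v-\lambda\|v\|_1. \tag{A.15}$$

By Lemma A.2, $|r-a\alpha+\lambda\|v\|_1|\le C\varepsilon\|v\|_1$ and $|r|\le Ca\alpha$. Testing (A.15) against any $u$, and using (A.1) and (A.6), gives

$$a\langle\beta^*,u\rangle_\Sigma-r\langle v,u\rangle_\Sigma\le2\lambda\|u\|_1+C\varepsilon\|v\|_1\|u\|_\Sigma. \tag{A.16}$$

**Step 1.** We show that $\lambda N\le c_*^kg$ forces $\alpha\ge c_1$ for an absolute constant $c_1\in(0,1/2)$.

Maximizing over $u$ in (A.16) gives $a\alpha^*(T)\le C_1a\alpha+2\lambda T$ for every $T$. Put $c_1=1/(C_1+18)$ and suppose $\alpha<c_1$. Choose $T\le R$ with $\alpha^*(T)=\alpha/c_1$. Then

$$\lambda T\ge9a\alpha\ge3G_n(v).$$

By (A.9), $T\ge1$ and $\lambda T>g\bar\alpha^k$. The definition of $N$, however, gives $\lambda T\le g(c_*\alpha/c_1)^k$. This is a contradiction when $c_*\le c_1/2$.

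**Step 2.** We show that $\alpha\ge c_1$ and $\lambda R\le c_*^kg$ imply (3.1).

By (A.9), both $a$ and $G_n(v)$ are at least $C^{-k}g$. Taking $u=\beta^*$ in (A.16) gives

$$a(1-\alpha^2)+\alpha\lambda\|v\|_1\le2\lambda R+C\varepsilon\|v\|_1 .$$

By (A.5), the first term is at least $-C\varepsilon\|v\|_1$. Therefore $\|v\|_1\le CR$, and (2.6) gives $r\ge G_n(v)/2-C\lambda R>0$.

Now (A.15) says that $rv$ solves the Lasso in (2.5), so $v$ is a fixed point of the iteration. Lemma A.3 applies with $v^+=v$. Since $\lambda R/g\le\delta_n$, (A.11) gives (3.1).

**Step 3.** We finish parts 1 and 2. For $\|v\|_n=1$,

$$\min_{t\ge0}F(tv)=-\tfrac12\big(G_n(v)-\lambda\|v\|_1\big)_+^2 .$$

At $v=\beta^*/\|\beta^*\|_n$, (A.5) shows that the bracket is at least $G(1)-C\lambda R\ge0.9\,G(1)$. A global minimizer is therefore a nonzero stationary point with $G(\bar\alpha)\ge0.81\,G(1)$. Since $G(\bar\alpha)\le\sqrt{\bar\alpha}\,G(1)$, it has $\alpha\ge1/2$. Step 2 proves part 1.

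Next, $\alpha^*(1)=\|\Sigma\beta^*\|_\infty$. Let $j$ attain this maximum and put $v=e_j/\|e_j\|_n$. If $\lambda N\le c_*^kg$, then

$$G_n(v)\ge g\,\alpha^*(1)^k-C\varepsilon\ge c_*^{-k}\lambda-C\varepsilon>\lambda\|v\|_1.$$

So the coordinate start is admissible, and the origin is not stationary. Steps 1 and 2 prove part 2.

**Step 4.** We prove a contraction in the well-conditioned case. Let $C'$ denote constants depending on $(k,g,\kappa)$, and put $\delta=\lambda\sqrt s$.

Let $\mathcal V_0$ be the set of admissible $v$ with $\alpha\ge c_1$ and $\|v\|_1\le C_2R$, where $C_2$ is a large absolute constant. On this set, $a$ and $G_n$ are at least $1/C'$. By Lemma A.3, the set $\mathcal V$ of all outputs $v^+$ with $v\in\mathcal V_0$ is contained in $\mathcal V_0$.

Vectors in $\mathcal V$ are sparse. Indeed, test the Lasso optimality condition against $u=\mathrm{sign}(b)$. By (A.12), (A.14) and (A.4),

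$$\lambda\|b\|_0\le\tfrac\lambda2\|b\|_0+(\nu+\Delta)\|u\|_n\le\tfrac{3\lambda}4\|b\|_0+C'\delta\sqrt{\|b\|_0}.$$

Hence $\|b\|_0\le C's$. Every $C's$-sparse vector $u$ has $\varepsilon\|u\|_1\le C'\delta\|u\|_\Sigma$, so $\|u\|_n$ and $\|u\|_\Sigma$ agree within a factor of two.

Fix $v,v'\in\mathcal V$, and put $e(v)=q(v)-a(v)\Sigma\beta^*$ and $\ell=\|v-v'\|_n$. We claim that, for $C's$-sparse $u$,

$$\begin{gathered}|e(v)^\top u|\le C'\delta\|u\|_n,\qquad|a(v)-a(v')|\le C'\ell,\\ |(e(v)-e(v'))^\top u|\le C'\sqrt\delta\,\ell\,\|u\|_n.\end{gathered} \tag{A.17}$$

The first bound is (A.6). For the others, note that the unit vector $m_n/G_n$ changes by at most $C'\ell$ between $v$ and $v'$, by (2.3). The derivative of $S(b)u$ in direction $w$ is

$$D^2\varphi(b)[u,w]+\langle w,u\rangle_\Sigma\,\varphi(b)+\langle b,u\rangle_\Sigma\,D\varphi(b)w,$$

and similarly for $S_n$. Take $w=v-v'$ and $b=\omega\tilde v$, with $\tilde v$ on the segment from $v'$ to $v$.

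For $u=\beta^*$, this derivative has norm at most $C'(1+|\omega|)\ell$, which gives the bound on $a$. For sparse $u$, (A.1)–(A.4) show that its sample and population versions differ by at most $C'(1+|\omega|)^3\sqrt\delta\,\ell\,\|u\|_n$. Integrating along the segment and using (A.7) and (A.8) gives the last bound in (A.17).

Let $b,b'$ be Lasso solutions for $v,v'$, with subgradients $z,z'$. Write $a=a(v)$, $a'=a(v')$ and $u=b/a-b'/a'$. Divide the two optimality conditions by $a$ and $a'$ and subtract. The terms $\Sigma\beta^*$ cancel, leaving

$$\|u\|_n^2=\Big(\frac{e(v)}a-\frac{e(v')}{a'}\Big)^{\!\top}u-\frac\lambda a(z-z')^\top u-\lambda\Big(\frac1a-\frac1{a'}\Big)z'^\top u .$$

Monotonicity of the subdifferential gives $(z-z')^\top u\ge0$. By (A.17) and $\lambda\|u\|_1\le C'\delta\|u\|_n$, the other two terms total at most $C'\sqrt\delta\,\ell\,\|u\|_n$. Since $\|b/a\|_n\ge1/2$, for small $\delta$ we conclude that

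$$\|v^+-v'^+\|_n\le4\|u\|_n\le\tfrac12\|v-v'\|_n. \tag{A.18}$$

**Step 5.** We prove part 3. By Steps 1 and 2, every stationary direction with $\alpha>0$ is a fixed point in $\mathcal V$. By (A.18), there is at most one. The direction determines $\|b\|_n$. Since $F$ is even and attains its minimum, its stationary points are exactly two global minimizers.

Finally, let $F(b^{(0)})<0$. The set $\{F\le F(b^{(0)})\}$ is compact, and the unpenalized part of $F$ is smooth on a neighborhood of it. For a sufficiently small step $\eta$, each soft-thresholded gradient step therefore decreases $F$ by at least $\|b^{(t+1)}-b^{(t)}\|_2^2/(2\eta)$. The increments tend to zero, and all limit points are stationary. As there are only two stationary points, the sequence converges. $\square$

### A.4 Proof of Theorem 3.2

**Part 1.** The maximum in (A.9) is at least the geometric mean $\lambda^{1-1/k}g^{1/k}\bar\alpha$. Hence every admissible $v$ satisfies

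$$a\ge\tfrac18\lambda^{1-1/k}g^{1/k},\qquad\lambda R/a\le8(\lambda R^k/g)^{1/k}\le8c_*\le c_0.$$

Lemma A.3 thus applies at every iteration and gives

$$\|v^{(t)}\|_1\le CR+8^{-t}\|v^{(0)}\|_1.$$

For $t\ge1$ we have $\alpha\ge0.9$, and so $a\ge C^{-k}g$. Substituting in (A.11) proves the bound. For the coordinate start, use $\|v^{(0)}\|_1\le2R$ and $\lambda R/g\le\delta_n$.

**Part 2.** Let $t_1\ge1$ be the least integer with $2^{t_1}\ge\|v^{(0)}\|_1$, so that $2^{t_1}\le4\|v^{(0)}\|_1$. Then $v^{(t_1)}\in\mathcal V_0$, and all later iterates lie in $\mathcal V$. Apply (A.18) to these iterates and the fixed point. For $t\le t_1+1$, the claim holds because the distance is at most three.

**Part 3.** For $j\notin J=\mathrm{supp}(\beta^*)$, the direction of $e_j$ has $\bar\alpha=0$ and is not admissible by (A.9). So the coordinate start agrees with that of the procedure run on the coordinates in $J$ alone. That restricted procedure is independent of the remaining columns of the design.

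By Cauchy–Schwarz, $\mathcal G$ is $2/\sqrt n$-Lipschitz and $\theta\le\|\omega^2m_n(v)\|\le C$. Thus $\|\tilde y\|_2\le C\sqrt n$. Comparison with $b=0$ gives the same bound for each restricted Lasso residual $r^{(t)}$.

For $j\notin J$, the sum $n^{-1}\sum_ix_{ij}r_i^{(t)}$ is therefore conditionally Gaussian with mean zero and variance at most $C/n$. With probability at least $1-1/n$, all these sums with $t\le n$ are smaller than $\lambda$ in magnitude.

The restricted solutions then satisfy the full optimality conditions, strictly off $J$. All solutions of a Lasso have the same fitted values. Hence they are all supported on $J$ and produce the same next response $\tilde y$. Induction on $t$ completes the proof. $\square$

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 2.1

The variable $X^\top b-\langle b,\beta^*\rangle_\Sigma Z$ is Gaussian and independent of $(Y,Z)$. By the Hermite generating function,

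$$\varphi(b)=e^{-\|b\|_\Sigma^2/2}A(\langle b,\beta^*\rangle_\Sigma),\qquad A(t)=\sum_{l\ge1}\frac{(\mathrm it)^l}{\sqrt{l!}}\,\zeta_l,\qquad\|\zeta_l\|\le1.$$

Differentiating gives (2.2). For $\|v\|_\Sigma=1$ and $\alpha\neq0$,

$$\|m(v)\|^2=\int e^{-2\omega^2}\|A(\alpha\omega)\|^2\frac{d\omega}{\omega^2}=|\alpha|\int e^{-2t^2/\alpha^2}\|A(t)\|^2\frac{dt}{t^2}. \tag{B.1}$$

For $\alpha=0$ we have $m(v)=0$. This defines $G$ and proves evenness and monotonicity. Writing the last integral at $\alpha'$ and substituting $t=\alpha\omega$ gives

$$G(\alpha')^2=\frac{\alpha'}\alpha\int e^{-2\omega^2(\alpha^2/\alpha'^2-1)}\|\varphi(\omega v)\|^2W(\omega)\,d\omega .$$

Now (2.1) follows from $e^{-x}\ge1-x$ and $\alpha^2/\alpha'^2-1\le8(1-\alpha')$. $\square$

### B.2 Proof of Proposition 2.2

By uniqueness of Fourier transforms, $\zeta_l=0$ exactly when $\mathbb E[H_l(Z)\mid Y]\equiv0$. If this holds for all $l\ge1$, completeness of the Hermite system makes $Y$ independent of $Z$, and hence of $X$.

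Suppose $\zeta_k\ne0$. Let $f(\omega)=\langle\mathrm i^k\zeta_k,A(\alpha\omega)\rangle/\|\zeta_k\|$, and let $P$ be its Taylor polynomial of degree $d\ge k$. On $[-1,1]$ we have $|f-P|\le C\alpha^k2^{-d}$. On this interval, Markov's inequality gives $\|P'\|_\infty\le d^2\|P\|_\infty$, and the Legendre expansion gives $\|P\|_\infty\le(d+1)\|P\|_{L^2}$. Therefore

$$\alpha^k\|\zeta_k\|\le|P^{(k)}(0)|\le d^{2k}(d+1)\big(\|f\|_{L^2[-1,1]}+C\alpha^k2^{-d}\big).$$

By (B.1), $\|f\|_{L^2[-1,1]}\le e\,G(\alpha)$. Taking $d=\lceil C(k)\log(e/\|\zeta_k\|)\rceil$ proves the bound on $g_k$.

For the last assertion, let $\psi(y)=y$ on $[-T,T]$, and let $\psi$ return linearly to zero at $\pm2T$ and vanish beyond. For $T=1+C\Psi\log(C\Psi/|\rho|)$ we have $\|Y-\psi(Y)\|_{L^2}\le|\rho|/4$. Since $\rho=\sqrt2\,\mathbb E[YH_2(Z)]$, Fourier inversion and Cauchy–Schwarz give

$$|\rho|/4\le|\mathbb E[\psi(Y)H_2(Z)]|\le C\Big(\int(\psi^2+\psi'^2)\Big)^{1/2}\|\zeta_2\|\le CT^{3/2}\|\zeta_2\|.\qquad\square$$

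## C Proof of Concentration Results

### C.1 A Product Process Inequality

Let $\mathbb E_n$ denote the sample mean and $\gamma_2$ Talagrand's chaining functional. We use the sub-Gaussian case of Mendelson (2016, Theorem 1.13), in its moment form.

**Theorem C.1.** *Let $\mathcal F_1,\mathcal F_2$ be classes of real functions with $\sup_{f\in\mathcal F_j}\|f\|_{\psi_2}\le r_j$. For $L\ge2$, put $\Gamma_j=\gamma_2(\mathcal F_j,\psi_2)+\sqrt L\,r_j$. Then*

$$\Big(\mathbb E\sup_{f_1\in\mathcal F_1,\,f_2\in\mathcal F_2}|(\mathbb E_n-\mathbb E)f_1f_2|^L\Big)^{1/L}\le C\Big(\frac{r_1\Gamma_2+r_2\Gamma_1}{\sqrt n}+\frac{\Gamma_1\Gamma_2}n\Big).$$

The majorizing measure theorem (Talagrand, 2014) gives

$$\gamma_2\big(\{\|u\|_1\le T\},\|\cdot\|_\Sigma\big)\le CT\,\mathbb E\|X\|_\infty\le CT\sqrt{\log(2p)}.$$

### C.2 Proof of Lemma A.1

Let $\varepsilon_0=\sqrt{\log(np)/n}\le1$ and $L=2\log(np)$. By Markov's inequality, each moment bound below holds up to a factor $e$ with probability at least $1-n^{-2}$. We take a union over $O(\log^2n)$ such bounds. The parameters $r,r'\in[\varepsilon_0/2,1]$ and $T\in[1,2/\varepsilon_0]$ range over powers of two.

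**Proof of (A.1).** The class $\mathcal L_r=\{X^\top u:\|u\|_1\le1,\ \|u\|_\Sigma\le r\}$ has radius at most $Cr$ and $\Gamma\le C\sqrt L$. Theorem C.1 for $\mathcal L_r$ and $\mathcal L_{r'}$ gives the bound $C[\varepsilon_0(r+r')+\varepsilon_0^2]$. Homogeneity yields (A.1).

**Proof of (A.2).** First center $\Phi$ at its population mean, and put $\chi_\tau=e^{\mathrm i\tau Y}-\mathbb Ee^{\mathrm i\tau Y}$. For fixed $\tau$, consider the real and imaginary parts of $\chi_\tau e^{\mathrm iX^\top b}$ with $\|b\|_1\le T$. They are bounded by two, with increments at most $2|X^\top(b-b')|$. So these classes have $\Gamma\le CT\sqrt L$.

Pairing them with $\mathcal L_r$ gives the bound $C\varepsilon_0(1+rT)$. Minkowski's integral inequality in $\tau$ transfers this moment bound to the norm of $\mathbb H$. This proves (A.2) when $\|b\|_1\le1/\varepsilon_0$. For larger $b$, the left side is at most $2\|u\|_n+2\|u\|_\Sigma$, and (A.1) suffices.

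By bounded differences, $\|(\mathbb E_n-\mathbb E)\Phi(Y)\|\le C\varepsilon_0$ with probability at least $1-1/n$. Centering at the sample mean thus changes the first derivative by at most $C\varepsilon_0\|u\|_n$ and the second by at most $C\varepsilon_0\|u\|_n\|u'\|_n$. Both changes are absorbed in the stated bounds.

**Proof of (A.3).** The left side is at most a constant by (A.1). So it suffices to treat $\|u\|_1,\|u'\|_1,\|b\|_1\le T$ with $T$ in the range above. Put $M=(\varepsilon_0T)^{-1/2}$, and let $[\cdot]_M$ denote clipping to $[-M,M]$.

The real and imaginary parts of $[X^\top u']_M\,\chi_\tau e^{\mathrm iX^\top b}$ form classes of radius at most $C$ with $\Gamma\le CMT\sqrt L$. Pairing them with $X^\top u$, and using Minkowski's inequality again, bounds their contribution by $CM\varepsilon_0T$.

The clipping error is at most

$$2(\mathbb E_n+\mathbb E)\big[|X^\top u|\,(|X^\top u'|-M)_+\big]\le C/M+C\varepsilon_0T,$$

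by Gaussian tails and one more application of Theorem C.1. The total is at most $C\sqrt{\varepsilon_0T}$, which proves (A.3). $\square$
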